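\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Central or Local:\\Fault Tolerance in Multi-Server Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-interactive multi-server protocol, every user uploads once and then $k$ servers speak once each. We ask what such protocols can do, privately against an unbounded adversary, when an upload may reach some servers and miss others. The answer changes abruptly at $k/2$ corrupt servers.

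Below that threshold, every centrally private algorithm can be run with no loss in accuracy, samples or privacy. Privacy even survives malicious servers, at an arbitrarily small cost in $\delta$. At the threshold or above, a protocol for $n$ users that tolerates a $\gamma$ fraction of incomplete uploads can be simulated, on any finite family $\cD$ of input distributions, by a \emph{local} protocol with $O(n\log|\cD|/\gamma)$ users. Selecting among $d$ features despite $m$ such faults takes $\Omega(\sqrt{(m+1)d}/\eps)$ samples, which is tight up to logarithmic factors for constant $k$ and $m\le d$. So the $\sqrt d$ lower bound of Cheu and Yan fails with one fewer corrupt server, and it rises to $d$ under a constant fault rate.
\end{abstract}

\section{Introduction}

The cost of differential privacy \cite{DMNS06} depends on who is trusted. To pick the most common of $d$ binary features, a trusted curator needs $O(\log d)$ samples \cite{MT07}. In the local model \cite{KLNRS08}, where users randomize their own data and trust nobody, the same task takes roughly $d$ samples \cite{DJW13}. Multi-server protocols \cite{CB17,Ste20} are a compromise: each user splits their data among $k$ servers and relies on those servers not all colluding.

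Cheu and Yan \cite{CY23} studied the \emph{non-interactive} form of this model, in which the servers act in a fixed order and no message travels backward. They proved that feature selection requires $\Omega(\sqrt d)$ samples if privacy must hold against an unbounded adversary who controls $\lceil k/2\rceil$ servers. Adding noise to secret-shared sums nearly meets the bound. This appears to place the model strictly between the central and local ones.

Secret sharing is fragile, however. Suppose that a phone sends its share to the first server and then loses its connection. The unmatched share turns the whole sum into a random number. Interactive systems avoid this by having the servers agree on a list of valid uploads before adding anything \cite{CB17,Tal22}. A non-interactive protocol cannot do so, because the first server has finished before anyone notices the problem. Cheu and Yan give a counting protocol that withstands some misbehaving users, but their lower bounds do not take faults into account. How much of the advantage of having several servers survives when users can fail?

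\subsection{Our Results \& Techniques}

Call a user \emph{faulty} if they omit or alter messages. Our protocols handle arbitrary faults, while our negative results use only omissions.

\begin{thm}[Informal]
Consider non-interactive $k$-server protocols that are private against an unbounded adversary who controls $c$ servers and any number of users.
\begin{enumerate}
\item If $c<k/2$, every centrally private algorithm has such a protocol with the same output distribution and privacy parameters. A faulty user can affect only their own input. If the corrupt servers are malicious, $\delta$ grows by an arbitrarily small amount.
\item If $c\ge k/2$, any task over a finite family $\cD$ of distributions that is solved with $n$ users despite $\gamma n$ faults is also solved by a two-round local protocol with $O(n\log|\cD|/\gamma)$ users.
\end{enumerate}
\end{thm}

The formal versions are Theorems \ref{thm:central} and \ref{thm:local}. Together they say:
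\begin{center}
At a constant fault rate, a non-interactive protocol with an honest majority of servers can match the central model, and one without it beats the local model by at most a factor $O(\log|\cD|)$.
\end{center}

The logarithm cannot be dropped in general (Remark \ref{rem:log}), but we avoid it in the four tasks considered by Cheu and Yan: parity learning, feature selection, simple hypothesis testing and uniformity testing. For example, selection with error $\alpha$ despite $m$ faults requires $\Omega(\sqrt{(m+1)d}/\alpha\eps)$ samples. At a constant fault rate, learning parities on $d$ bits requires $\Omega(2^d)$ samples, where the previous bound was $\Omega(2^{d/2})$. Appendix \ref{apdx:sums} gives a nearly matching protocol for these two tasks. Table \ref{tab:selection} summarizes the situation for selection.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
Corrupt servers & Interactive? & Faults & Samples & Source\\\hline
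$c<k/2$ & No & $\gamma n$ & $O(\log d)$ & Theorem \ref{thm:central}\\
$k/2\le c<k$ & No & $0$ & $\widetilde\Theta(\sqrt d)$ & \cite{CY23,Ste20}\\
$k/2\le c<k$ & No & $1\le m\le d$ & $\widetilde\Theta(\sqrt{md})$ & Theorems \ref{thm:tasks}, \ref{thm:sums}\\
$k/2\le c<k$ & No & $\gamma n$ & $\widetilde\Theta(d)$ & Theorems \ref{thm:tasks}, \ref{thm:sums}\\
$k/2\le c<k$ & Yes & $\gamma n$ & $\widetilde O(\sqrt d)$ & \cite{CB17} with noise\\\hline
\end{tabular}
\caption{Feature selection for constant $k,\alpha,\eps$, a small constant $\gamma$, and $\delta=d^{-2}$.}
\label{tab:selection}
\end{table}

Two questions remain open. Our honest-majority protocol has communication exponential in $k$, and we do not know whether this is needed. We also do not know whether the factor $\log|\cD|$ is needed when $\delta=0$.

\medskip

For the positive result, known encodings reduce any computation to a sum of products of three secret bits. We arrange for each bit to be held by a majority of the servers. Any two majorities meet, but three need not, so there may be nobody who can form the product. The key observation is that one of the three majorities finishes speaking last. A server common to the other two can multiply their bits, mask the result, and pass it forward in time to be used. To handle malicious servers, the last majority also encrypts its contribution and releases the key only if the forwarded product passes a check.

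For the negative result, group the servers into an early half and a late half. Let $f_i$ be the change in the probability of some output event when the late half discards the message of user $i$. Privacy implies that this user's data can move the probability by only about $f_i$ times the signal available to a local randomizer. When messages are lost independently at rate $\gamma$, Bessel's inequality gives $\sum_i f_i^2=O(1/\gamma)$. The $n$ signals therefore add up to $\sqrt{n/\gamma}$ times a single one. The factor is $n$ in the hybrid argument behind \cite{CY23}, and it is $\sqrt n$ in the local model.

\subsection{Related Work}

The lower bounds of \cite{CY23} pass through those of Cheu and Ullman \cite{CU21} for online algorithms, whose hard distributions we reuse. Asi et al.\ \cite{AFN26} recently proved an $\Omega(\sqrt d)$ bound for selection by adaptive noisy sums. These bounds are nearly tight in their own models, which have no faults.

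Damg{\aa}rd et al.\ \cite{DKN24} obtain central accuracy for selection from an honest majority of servers, using interaction. General secure computation with an honest majority is possible in two rounds, for semi-honest \cite{ABT18,GIS18} and malicious \cite{ACGJ19,ABT19} parties, but each party speaks in both rounds. Protocols in the ``you only speak once'' model \cite{GHK21} use a sequence of committees, each of which needs its own honest majority. Non-interactive semi-honest protocols can be read off from Feige, Kilian and Naor \cite{FKN94} when $(k,c)=(3,1)$, and from Ishai and Kushilevitz \cite{IK00,IK02} when $k>3c$. We know of no earlier one for all $k=2c+1$. Besides those two tools, we borrow computation on replicated shares \cite{Mau06}, the polynomial product check of Prio \cite{CB17}, and conditional disclosure of secrets \cite{GIKM00}.

For summation with a single aggregator and a setup phase, Chan, Shi and Song \cite{CSS12} and Vithana et al.\ \cite{VCCJ24} give one-round protocols whose error grows as the square root of the number of dropouts. The converse in \cite{VCCJ24} concerns additive noise and linear decoders, whereas ours covers arbitrary protocols and tasks. The fact that the last party of a non-interactive protocol can rerun it on modified messages is familiar from Halevi, Lindell and Pinkas \cite{HLP11}.

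\section{Preliminaries}

The data domain $\cX$ is finite and all message spaces are countable. For an algorithm $Q$, we write $Q(\bD)$ for the law of $Q(x)$ with $x\sim\bD$. Besides total variation distance we use the Hellinger distance
\[
h(\bP,\bQ)=\Big(\sum_y\big(\sqrt{\bP(y)}-\sqrt{\bQ(y)}\big)^2\Big)^{1/2}.
\]

\begin{fact}\label{fact:hellinger}
The distance $h$ is a metric that does not increase under post-processing, and $h^2/2\le\TV\le h$. The affinity $\sum_y\sqrt{\bP(y)\bQ(y)}=1-h^2/2$ is multiplicative over products, so $h^2$ is subadditive. For every bounded $f$,
\[
|\E_{\bP}f-\E_{\bQ}f|\le h(\bP,\bQ)\Big(\sqrt{\E_{\bP}f^2}+\sqrt{\E_{\bQ}f^2}\Big).
\]
\end{fact}
The last inequality follows from $\bP-\bQ=(\sqrt\bP-\sqrt\bQ)(\sqrt\bP+\sqrt\bQ)$ and Cauchy--Schwarz.

An algorithm $M$ is \emph{$(\eps,\delta)$-private} if $\Pr[M(\vec x)\in Y]\le e^\eps\Pr[M(\vec x\,')\in Y]+\delta$ for all events $Y$ and all inputs that differ in one record. A \emph{local randomizer} is a private algorithm whose input is a single record. In a \emph{local protocol}, each user applies one local randomizer, which may be chosen using the reports of earlier rounds.

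\subsection{Non-interactive Multi-Server Protocols}

We use the model of \cite{CY23}. User $i$ runs an algorithm $R_i(x_i)$ that produces one message for each server. Servers $1,\dots,k$ then act in order. Each reads what it has received and sends private messages to later servers, and server $k$ publishes the output. There is no setup or shared randomness.

The adversary chooses a set of users and a set of servers to corrupt before the execution. Its \emph{view} is the output together with the inputs and messages of the corrupt parties.

\begin{defn}
A protocol is \emph{$(\eps,\delta)$-private against $c$ servers} if, for every adversary who corrupts at most $c$ servers and any set of users, the view is an $(\eps,\delta)$-private function of the other users' data.
\end{defn}

By default, corrupt parties are \emph{semi-honest}: they follow the protocol. \emph{Malicious} parties may send arbitrary messages, based on everything the adversary has seen so far.

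\subsection{Faults}

\begin{defn}
A protocol solves a statistical task \emph{despite $m$ faults} if it meets the task's accuracy guarantee whenever the servers follow the protocol and at most $m$ users omit or alter their messages. The users' messages are fixed before the servers toss any coins.
\end{defn}

A user is \emph{cut off} if their messages reach the first $\lceil k/2\rceil$ servers and no others. Let $\Pi_\gamma$ denote the execution of $\Pi$ in which each user is cut off independently with probability $\gamma$. Markov's inequality gives the following.

\begin{fact}\label{fact:markov}
If $\Pi$ solves a task despite $m\le n$ faults and $\gamma=(m+1)/(100n)$, then $\Pi_\gamma$ solves it with success probability smaller by at most $1/100$.
\end{fact}

Our negative results assume privacy only for executions without faults.

\section{From Central Algorithms to Multi-Server Protocols}

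\begin{thm}\label{thm:central}
Let $c<k/2$ and $\eta>0$. Let $M$ be an $(\eps,\delta)$-private algorithm on $\cX^n$ that tosses a bounded number of fair coins. There is a non-interactive $k$-server protocol with the following properties.
\begin{enumerate}
\item[(a)] If the servers follow the protocol, then conditioned on the users' messages the output has law $M(\vec x\,')$, where $x'_i=x_i$ for every non-faulty user $i$.
\item[(b)] It is $(\eps,\delta)$-private against $c$ semi-honest servers.
\item[(c)] It is $(\eps,\delta+\eta)$-private against $c$ malicious servers.
\end{enumerate}
In both (b) and (c), the corrupt users may be malicious.
\end{thm}

The condition on coins is mild. Rounding the output probabilities of the exponential mechanism \cite{MT07} to dyadic numbers, for instance, changes its privacy and accuracy by as little as we like. The theorem thus gives selection with $O(\log d/\alpha^2+\log d/\alpha\eps+m/\alpha)$ samples despite $m$ faults. No accuracy is promised against malicious servers, since server $k$ can publish anything.

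If $c=0$, server $k$ can run $M$ itself. Otherwise we use only the last $2c+1$ servers, so assume $k=2c+1\ge3$. We may also assume $\cX=\F_2^\ell$, by reading unused strings as a fixed record. We first state two tools, then build the protocol in three steps, and finally prove privacy.

\subsection{Two Tools from Secure Computation}

\begin{fact}[Degree-three encodings \cite{IK00,IK02}]\label{fact:encoding}
For every function $g$ on $\F_2^a$ there is a polynomial map $\hat g(w,s)$ over $\F_2$, of total degree at most three, such that $\hat g(w,s)$ determines $g(w)$ and, for uniform $s$, the law of $\hat g(w,s)$ depends only on $g(w)$.
\end{fact}

\begin{fact}[Private simultaneous messages \cite{FKN94,IK97}]\label{fact:psm}
For every function $\phi(t_1,t_2,t_3)$ on a finite domain there are a finitely supported random variable $\omega$ and maps $\mu_1,\mu_2,\mu_3$ into bit strings with the following property. The triple $(\mu_1(t_1,\omega),\mu_2(t_2,\omega),\mu_3(t_3,\omega))$ determines $\phi(t_1,t_2,t_3)$, and its law depends only on $\phi(t_1,t_2,t_3)$.
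\end{fact}

We take $g(w)$ to be the output of $M$ when $w$ lists its data and its coins. Both tools have size polynomial in the branching program size of the function, and the protocol below adds a factor $2^{O(k)}$.

\subsection{The Protocol}

A \emph{quorum} is a set of $c+1$ servers. Any two quorums intersect. Let $T^*=\{c+1,\dots,k\}$ be the last quorum. Throughout, a server replaces any missing or malformed message by a fixed well-formed one. All arithmetic is in characteristic two.

\subsubsection{Step One: Sharing the Data among Quorums}

Each user splits their record into uniformly random additive shares for servers $1,\dots,c+1$. Each server $j\le c+1$ forms a string $w_j$ from its $n$ shares followed by a uniform \emph{coin part}. Thus $w=\sum_{j\le c+1}w_j$ lists the data followed by uniform coins for $M$.

For each quorum $T$, the first member of $T$ prepares a \emph{bundle} $y_T$ and sends it to the other members. The bundle contains:
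\begin{itemize}
\item a uniform string $s_T$ as long as the second argument of $\hat g$;
\item if $T\ne T^*$, a uniform \emph{piece} $w_{j,T}$ for each $j\in T\cap[c+1]$;
\item if $T=T^*$, the piece $w_{j,T^*}=w_j+\sum_{T'\ni j,\,T'\ne T^*}w_{j,T'}$ for each $j\in[c+1]$, which server $j$ computes and sends to server $c+1$;
\item the auxiliary values listed in Step Two.
\end{itemize}
The pieces add up to $w$. Put $s=\sum_Ts_T$.

Every member of $T$ also forwards its copy of $y_T$ to all later members. A server is \emph{spoiled} if it receives a copy of some bundle that differs from the one sent to it by the first member.

\subsubsection{Step Two: Multiplying Three Shared Bits}

Substitute these sums for $w$ and $s$ in $\hat g$ and expand. Each coordinate of $\hat g$ becomes a sum of monomials $u_1u_2u_3$, where $u_l$ is a bit of some bundle $y_{T_l}$. Shorter monomials are padded with the constant $1$, which we count as part of every bundle. Let $L$ be the total number of monomials in all coordinates.

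Consider one monomial. Order its factors so that $\max T_3\ge\max(T_1\cup T_2)$, and fix servers
\[
i\in T_1\cap T_2,\qquad p_1\in T_1\cap T_3,\qquad p_2\in T_2\cap T_3,\qquad j=\max T_3.
\]
They need not be distinct. The ordering guarantees $i\le j$.

Let $\mathcal P$ be the additive group of polynomials in $\F_{2^\kappa}[X]$ that have degree at most two and constant term in $\F_2$. The parameter $\kappa$ is chosen later. The monomial has its own independent auxiliary values:
\begin{itemize}
\item for $l=1,2$, the bundle $y_{T_l}$ contains uniform $u'_l\in\F_{2^\kappa}$ and $P_l\in\mathcal P$;
\item the bundle $y_{T_3}$ contains a uniform nonzero challenge $r\in\F_{2^\kappa}$, a uniform key $b\in\F_2$, and a sample $\omega$ for Fact \ref{fact:psm}.
\end{itemize}
Let $F_l=u_l+u'_lX$. Server $i$ sends the polynomial
\[
E=F_1F_2+P_1+P_2\in\mathcal P
\]
to server $j$. Evaluating at zero gives
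\begin{equation}\label{eq:product}
u_1u_2u_3=E(0)u_3+P_1(0)u_3+P_2(0)u_3.
\end{equation}
Server $j$ contributes $E(0)u_3+b$ to the monomial's coordinate, and each server $p_l$ contributes $P_l(0)u_3$.

The key is released only if $E$ is correct at the point $r$. To arrange this, define
\[
\phi\big((\alpha_1,\beta_1),(\alpha_2,\beta_2),(e,b)\big)=
\begin{cases}b&\text{if }e=\alpha_1\alpha_2+\beta_1+\beta_2,\\ \bot&\text{otherwise.}\end{cases}
\]
Three \emph{slots} are reserved for the monomial. Server $p_l$ contributes $\mu_l((F_l(r),P_l(r)),\omega)$ to slot $l$, and server $j$ contributes $\mu_3((E(r),b),\omega)$ to slot $3$.

\subsubsection{Step Three: Adding the Contributions}

Each server $j$ adds up its contributions in a vector $v_j$, indexed by the coordinates of $\hat g$ and the bits of all slots. A spoiled server instead draws $v_j$ uniformly. For each pair of servers, the earlier one sends the later one a uniform \emph{pad} of the same length. Each server sends server $k$ its \emph{masked vector}, which is $v_j$ plus all the pads that it sent or received.

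Server $k$ adds the masked vectors, including its own, and the pads cancel. It reads the keys from the slots, removes them from the coordinates, and decodes $\hat g$. It outputs $\bot$ if decoding fails.

All messages travel forward, so the protocol is non-interactive. If the servers follow it, nobody is spoiled and every key is released. By \eqref{eq:product}, server $k$ obtains $\hat g(w,s)$ and outputs $g(w)$. This proves (a).

\subsection{Proving Privacy}

Fix an adversary. We may assume that it corrupts exactly $c$ servers, by adding servers that follow the protocol. The set $H$ of honest servers is then a quorum, and every other quorum has both an honest and a corrupt member. We give the adversary the following extra values as soon as an honest server computes them: every polynomial $E$, every masked vector, and, if $H\neq T^*$, every piece $w_{j,T^*}$.

Let $W$ consist of the adversary's coins and everything it has seen or sent up to the end of the last honest server's turn, except for that server's masked vector and the output. The missing vector is determined by $W$ and $V_H=\sum_{j\in H}v_j$, and an honest server $k$ computes the output from the masked vectors. So the full view is a post-processing of $(W,V_H)$.

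For each monomial with $H\in\{T_1,T_2\}$, choose one index $l\in\{1,2\}$ with $T_l=H$ and call $P_l$ \emph{spent}.

\begin{clm}\label{clm:early}
The law of $W$ does not depend on the honest users' data, and $W$ is independent of the honest servers' coin parts. Conditioned on $W$ and the honest strings $w_j$, the string $s_H$ and the unspent auxiliary values of $y_H$ keep their original joint law. Moreover, $W$ determines every honest copy of $y_T$ for $T\ne H$, and it determines which honest servers are spoiled.
\end{clm}
\begin{proof}
If $T\ne H$, an honest copy of $y_T$ was either sent by a corrupt first member, or sent by an honest first member who also sent it to a corrupt one. All copies of $y_H$ agree. This proves the last sentence.

Now fix the honest users' shares, the honest coin parts, $s_H$, and the unspent auxiliary values of $y_H$. We make three replacements in order. None changes the law of $W$.

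First, each honest masked vector in $W$ contains the pad shared with the last honest server. That pad influences $W$ only through this vector, so we replace the vector by a fresh uniform one. Second, each spent $P_l$ now influences $W$ only through its own $E$, which is computed by the honest server $i\in H$. We replace that $E$ by a fresh uniform element of $\mathcal P$. Third, if $H\ne T^*$, each piece $w_{j,H}$ now influences $W$ only through $w_{j,T^*}$. We replace the latter by a fresh uniform string.

After these replacements, the only fixed values that affect $W$ are the shares that honest users sent to corrupt servers. Those shares are uniform whatever the data is, because $H$ meets $[c+1]$.
\end{proof}

If some honest server is spoiled, then $V_H$ is uniform given $W$. Suppose instead that none is. The honest members of each quorum $T$ then hold a common bundle $y_T$. Let $w^*$ be the sum of the pieces in these bundles, and let $s^*$ be the sum of their strings $s_T$.

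By the definition of $w_{j,T^*}$, the pieces in $y_H$ add up to $\sum_{j\in H\cap[c+1]}w_j$ plus a string determined by $W$. This holds whether or not $H=T^*$. All other pieces are determined by $W$. Hence, given $W$,
\begin{equation}\label{eq:effective}
g(w^*)\sim M(\tilde x_1,\dots,\tilde x_n),\qquad
\tilde x_i=\begin{cases}x_i+\xi_i&\text{if user $i$ is honest,}\\ \xi_i&\text{otherwise,}\end{cases}
\end{equation}
where $W$ determines the offsets $\xi_i$. Here we used that the coins in $w^*$ are uniform given $W$, by Claim \ref{clm:early}.

\begin{clm}\label{clm:late}
Condition on the honest strings $w_j$ and on a value of $W$ in which no honest server is spoiled. The law of $V_H$ is within total variation distance $2L/(2^\kappa-1)$ of a law that depends only on $W$ and $g(w^*)$. The distance is zero if the corrupt servers are semi-honest.
\end{clm}
\begin{proof}
For each monomial, let $E$ be the polynomial computed from the common bundles. If its server $j$ is honest, let $E+\Delta$ be the polynomial that $j$ actually used. Otherwise put $\Delta=0$. If its server $i$ is honest, then $E$ is part of $W$ and $\Delta=0$. If $i$ is corrupt, then $T_1,T_2\ne H$. In both cases $W$ determines $E$ and $\Delta$.

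For a corrupt server, define its vector to be the one prescribed by the common bundles and the polynomials $E$. These vectors are determined by $W$, so it suffices to simulate the sum $V$ of all $k$ vectors. By \eqref{eq:product}, the entry of $V$ at coordinate $t$ of $\hat g$ is
\begin{equation}\label{eq:entry}
\hat g_t(w^*,s^*)+\sum_{\text{monomials of }t}\big(\Delta(0)u_3+b\big).
\end{equation}
Condition also on $s_H$, which fixes all the bits $u_l$. By Claim \ref{clm:early}, the remaining randomness is independent across monomials. There are two kinds of monomial.

\emph{Case $T_3\ne H$.} Then $W$ determines $u_3,r,b,\omega$, and hence the term in \eqref{eq:entry}. The slots are functions of $W$ and the pairs $(F_l(r),P_l(r))$. Such a pair is determined by $W$ if $T_l\ne H$. If $T_l=H$, then $F_l(r)=u_l+u'_lr$ is uniform because $r\ne0$, and $P_l$ is uniform if it is unspent. These uniform values are independent. The value of a spent polynomial at $r$ is fixed by the identity $E(r)=F_1(r)F_2(r)+P_1(r)+P_2(r)$. So the slots can be sampled from $W$ alone.

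\emph{Case $T_3=H$.} Then $r,b,\omega$ have their original law. By Fact \ref{fact:psm}, the slots can be sampled from the value of $\phi$, which is $b$ if $\Delta(r)=0$ and $\bot$ otherwise. A nonzero $\Delta$ has at most two roots. At a cost of $2/(2^\kappa-1)$ in total variation, we may therefore take the value to be $\bot$ whenever $\Delta\ne0$. If $\Delta=0$, the term in \eqref{eq:entry} is a uniform bit $b$, which the simulator draws together with the slots. If $\Delta\ne0$, then $b$ appears only in \eqref{eq:entry}, so that entry is uniform and independent of everything else.

Up to the stated error, $V$ is thus a randomized function of $W$ and $\hat g(w^*,s^*)$. Now average over $s_H$. This makes $s^*$ uniform, so Fact \ref{fact:encoding} applies. With semi-honest servers every $\Delta$ is zero and no error arises.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:central} (b) and (c)]
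Consider the mechanism that draws $W$, samples from \eqref{eq:effective}, and simulates the rest of the view by Claim \ref{clm:late}. It uses a uniform $V_H$ if an honest server is spoiled. The law of $W$ does not depend on the data, and neighboring datasets remain neighboring after adding the offsets. So this mechanism is $(\eps,\delta)$-private. It produces the view exactly when the servers are semi-honest, which proves (b). In general it is within $\eta'=2L/(2^\kappa-1)$ of the view, so the view is $(\eps,\delta+(1+e^\eps)\eta')$-private. Taking $\kappa$ large proves (c).
\end{proof}

\section{From Multi-Server Protocols to Local Protocols}

\begin{thm}\label{thm:local}
Let $\Pi$ be a non-interactive protocol with $n$ users and $k\ge2$ servers that is $(\eps,\delta)$-private against $\lceil k/2\rceil$ servers. Let $\cD$ be a finite family of distributions on $\cX$, and let $\beta,\gamma\in(0,1)$. There is a two-round $(\eps,\delta)$-private local protocol $\Lambda$ with
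\[
n'=O\Big(\frac{n}{\gamma\beta^2}\log\frac{2|\cD|}{\beta}\Big)
\]
users such that $\TV(\Lambda(\bD^{n'}),\Pi_\gamma(\bD^n))\le\beta$ for every $\bD\in\cD$.
\end{thm}

We extract local randomizers from $\Pi$, show that they separate any two distributions that $\Pi_\gamma$ separates, and use them to fit a stand-in for $\bD$.

As in \cite{CY23}, merge the first $\lceil k/2\rceil$ servers into one server and the others into a second. Neither group has more than $\lceil k/2\rceil$ members, so the resulting protocol is private against one server. User $i$ now sends a pair $(a_i,b_i)\sim R_i(x_i)$. The first server sends $z\sim A_1(\vec a)$. The second computes the output from $z$ and the messages $b_i$ of the users who were not cut off.

\subsection{Two Families of Local Randomizers}

Let $R_{i,1}(x)$ be the first component of $R_i(x)$. For a distribution $\bU$ on $\cX$, define $Q_i^{\bU}(x)$ as follows. Draw $(a_i,b_i)\sim R_i(x)$, draw $a_j\sim R_{j,1}(\bU)$ independently for all $j\ne i$, draw $z\sim A_1(\vec a)$, and report $(\vec a_{-i},z,b_i)$.

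\begin{clm}\label{clm:randomizers}
Each $R_{i,1}$ and each $Q_i^{\bU}$ is an $(\eps,\delta)$-private local randomizer.
\end{clm}
\begin{proof}
The message $a_i$ is in the view of the first server. The triple $(\vec a_{-i},z,b_i)$ is in the view of an adversary who corrupts the second server and all users except $i$. It is therefore private in $x_i$ for every fixed $\vec x_{-i}$, and averaging over $\vec x_{-i}\sim\bU^{n-1}$ preserves this.
\end{proof}

These randomizers define two pseudometrics on distributions:
\[
\rho(\bD,\bD')^2=\sum_{i=1}^n h\big(R_{i,1}(\bD),R_{i,1}(\bD')\big)^2,\qquad
\sigma_{\bU}(\bD,\bD')^2=\sum_{i=1}^n h\big(Q^{\bU}_i(\bD),Q^{\bU}_i(\bD')\big)^2.
\]

\subsection{The Effect of Lost Messages}

\begin{lem}\label{lem:loss}
For all distributions $\bD_0,\bD_1,\bU$ on $\cX$,
\[
\TV\big(\Pi_\gamma(\bD_0^n),\Pi_\gamma(\bD_1^n)\big)\le\frac{3}{\sqrt\gamma}\Big(\rho(\bD_0,\bU)+\sigma_{\bU}(\bD_0,\bD_1)+\rho(\bD_1,\bU)\Big).
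\]
\end{lem}
\begin{proof}
Write $S$ for the sum in parentheses.

\emph{Matching the first messages.} For $s\in\{0,1\}$, define a law $\bP_i^s$ on pairs: draw $a_i\sim R_{i,1}(\bU)$, then draw $b_i$ from its conditional law given $a_i$ under $R_i(\bD_s)$. Choose that conditional law arbitrarily where it is undefined. Since $\bP_i^s$ and $R_i(\bD_s)$ have the same conditional laws,
\begin{equation}\label{eq:match}
h\big(\bP_i^s,R_i(\bD_s)\big)=h\big(R_{i,1}(\bU),R_{i,1}(\bD_s)\big).
\end{equation}
By Fact \ref{fact:hellinger}, drawing every user's pair from $\bP_i^s$ instead of $R_i(\bD_s)$ moves the output by at most $\rho(\bD_s,\bU)$. The two replacements cost at most $S$ in total. It remains to show that the two modified experiments are within $2S/\sqrt\gamma$ of each other.

\emph{Interpolating.} Fix an output event $Y$. Let $\bP_i^\theta=(1-\theta)\bP_i^0+\theta\bP_i^1$. Let $F(\theta)$ be the probability of $Y$ when the pairs are drawn independently from the $\bP_i^\theta$ and users are cut off at rate $\gamma$.

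Fix $\theta\in(0,1)$. Let $\nu$ be the law of $(z,\vec b)$ in this experiment, where $\vec b$ includes the lost messages. Let $\nu_{i,s}$ be the same law when the pair of user $i$ alone is drawn from $\bP_i^s$. Then
\begin{equation}\label{eq:mixture}
\nu=(1-\theta)\nu_{i,0}+\theta\nu_{i,1}.
\end{equation}
Let $C_i$ be the indicator that user $i$ is cut off, and let $G(z,\vec b,\vec C)$ be the probability that the second server's output lies in $Y$. Define
\[
f_i(z,\vec b)=\E_{\vec C}[G\mid C_i=0]-\E_{\vec C}[G\mid C_i=1],
\]
so that $\E_{\vec C}G=\E_{\vec C}[G\mid C_i=1]+(1-\gamma)f_i$. The first term on the right is a function of $(z,\vec b_{-i})$. That tuple has the same law under $\nu_{i,0}$ and $\nu_{i,1}$, because $\bP_i^0$ and $\bP_i^1$ give $a_i$ the same law. The product rule therefore yields
\begin{equation}\label{eq:derivative}
F'(\theta)=(1-\gamma)\sum_{i=1}^n\big(\E_{\nu_{i,1}}f_i-\E_{\nu_{i,0}}f_i\big).
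\end{equation}

\emph{Comparing with the randomizers.} In both $\nu_{i,0}$ and $\nu_{i,1}$, each $a_j$ with $j\ne i$ has law $R_{j,1}(\bU)$. So $(\vec a_{-i},z,b_i)$ is obtained from the pair of user $i$ by the same procedure as in $Q_i^{\bU}$. The messages $\vec b_{-i}$ can then be drawn from their conditional law given $\vec a_{-i}$, which does not depend on $s$. Post-processing, the triangle inequality and \eqref{eq:match} show that $h(\nu_{i,0},\nu_{i,1})$ is at most
\[
h_i:=h\big(R_{i,1}(\bD_0),R_{i,1}(\bU)\big)+h\big(Q_i^{\bU}(\bD_0),Q_i^{\bU}(\bD_1)\big)+h\big(R_{i,1}(\bD_1),R_{i,1}(\bU)\big).
\]
Note that $(\sum_ih_i^2)^{1/2}\le S$. By \eqref{eq:mixture}, we have $\nu_{i,1}\le\nu/\theta$ and $\nu_{i,0}\le\nu/(1-\theta)$. Fact \ref{fact:hellinger} now gives
\begin{equation}\label{eq:single}
\big|\E_{\nu_{i,1}}f_i-\E_{\nu_{i,0}}f_i\big|\le h_i\Big(\frac1{\sqrt\theta}+\frac1{\sqrt{1-\theta}}\Big)\sqrt{\E_\nu f_i^2}.
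\end{equation}

\emph{Summing over users.} Fix $(z,\vec b)$. The variables $\chi_i=(\gamma-C_i)/\sqrt{\gamma(1-\gamma)}$ are orthonormal with mean zero, and $\E_{\vec C}[G\chi_i]=\sqrt{\gamma(1-\gamma)}\,f_i$. Since $0\le G\le1$, Bessel's inequality gives
\[
\gamma(1-\gamma)\sum_{i=1}^nf_i^2\le\operatorname{Var}_{\vec C}(G)\le\frac14.
\]
Combining this with \eqref{eq:derivative}, \eqref{eq:single} and Cauchy--Schwarz,
\[
|F'(\theta)|\le\frac{S}{2\sqrt\gamma}\Big(\frac1{\sqrt\theta}+\frac1{\sqrt{1-\theta}}\Big).
\]
The function $F$ is a polynomial, so integrating gives $|F(1)-F(0)|\le2S/\sqrt\gamma$.
\end{proof}

\subsection{The Local Protocol}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $\tau=\beta\sqrt\gamma/24$ and $B=\lceil2\tau^{-2}\ln(4|\cD|/\beta)\rceil$. The protocol $\Lambda$ has $n'=3nB$ users.
\begin{enumerate}
\item For each $i\in[n]$, ask $B$ users to apply $R_{i,1}$. Let $\bU\in\cD$ maximize the likelihood of their reports.
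\item For each $i\in[n]$, ask $B$ new users to apply $R_{i,1}$ and $B$ more to apply $Q_i^{\bU}$. Let $\hat\bD\in\cD$ maximize the likelihood of these new reports.
\item Output a sample of $\Pi_\gamma(\hat\bD^n)$, generated without further data.
\end{enumerate}
Privacy follows from Claim \ref{clm:randomizers}.

Let $\bD\in\cD$ be the true distribution. In either round, let $\bP$ and $\bP'$ be the laws of the reports under $\bD$ and under a candidate $\bD'$. By Markov's inequality, the probability under $\bP$ that $\bD'$ has likelihood at least that of $\bD$ is at most $\E_{\bP}\sqrt{\bP'/\bP}$, which is the affinity. By Fact \ref{fact:hellinger}, this is at most $\exp(-B\rho(\bD,\bD')^2/2)$ in the first round. In the second round, conditioned on $\bU$, it is at most $\exp(-B(\rho(\bD,\bD')^2+\sigma_{\bU}(\bD,\bD')^2)/2)$.

A union bound over $\cD$ and both rounds shows that, with probability at least $1-\beta/2$, each of $\rho(\bD,\bU)$, $\rho(\bD,\hat\bD)$ and $\sigma_{\bU}(\bD,\hat\bD)$ is at most $\tau$. In that case $\rho(\hat\bD,\bU)\le2\tau$, and Lemma \ref{lem:loss} gives
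\[
\TV\big(\Pi_\gamma(\bD^n),\Pi_\gamma(\hat\bD^n)\big)\le12\tau/\sqrt\gamma=\beta/2.\qedhere
\]
\end{proof}

The next remark and the next section use a standard lemma.

\begin{lem}[see \cite{CU21,CY23}]\label{lem:pure}
For every $(\eps,\delta)$-private local randomizer $Q$ there is a $(2\eps,0)$-private one $\tilde Q$ with $\TV(Q(x),\tilde Q(x))\le\delta$ for all $x$.
\end{lem}

\begin{rem}\label{rem:log}
The factor $\log|\cD|$ cannot be replaced by a smaller power of itself, for a reason that Balcer and Cheu \cite{BC20} found in the shuffle model. Let $\cD$ consist of the point masses on $[N]$, and let $\eps=1$ and $\delta=1/\ln N$. Users share their indicator vectors between two servers. Each server adds truncated discrete Laplace noise of magnitude $O(\log(1/\delta))$ to every entry of its total. With $n=O(\log\log N)$ users and no faults, the largest noisy count always identifies the distribution. For $\gamma=1/(100n)$, the execution $\Pi_\gamma$ succeeds with probability at least $0.99$, and $n/\gamma=O((\log\log N)^2)$.

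On the other hand, by Lemma \ref{lem:pure}, a local protocol with $n'$ users is within $n'\delta$ of one whose output probabilities on any two datasets differ by a factor of at most $e^{2n'}$. Its average success probability is at most $n'\delta+e^{2n'}/N$, so it needs $n'=\Omega(\log N)$.
\end{rem}

\section{Lower Bounds for Fault-Tolerant Protocols}

We consider the tasks of \cite{CY23}. In each, the users hold independent samples from an unknown $\bD$. The first three require success probability $99/100$ and the last requires $2/3$. We attach a size $N\ge2$ to each.

\begin{itemize}
\item \emph{Parity learning.} Here $\cX=\{\pm1\}^{d+1}$. Output a signed parity of at most $t$ of the first $d$ bits whose error in predicting $x_{d+1}$ is within $\alpha$ of the best such parity. Let $N=\sum_{j\le t}\binom dj$.
\item \emph{Feature selection.} Here $\cX=\{0,1\}^d$. Output a coordinate whose mean is within $\alpha$ of the largest. Let $N=d$.
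\item \emph{Simple hypothesis testing.} Identify $\bD$ from a given list of $d$ distributions at pairwise total variation distance at least $\alpha$. Let $N=d$. The bound is for a worst-case list.
\item \emph{Uniformity testing.} Here $\cX=[d]$ with $d$ even. Decide whether $\bD$ is uniform or more than $\alpha$ from uniform in total variation. Let $N=d$.
\end{itemize}

\begin{thm}\label{thm:tasks}
Let $\eps\le1$, $\alpha\le1/3$ and $\delta\le\alpha^2\eps^2/N$. Suppose a non-interactive protocol with $k\geq2$ servers is $(\eps,\delta)$-private against $\lceil k/2\rceil$ servers and solves one of these tasks with $n$ users despite $m\le n$ faults. Then
\[
n=\Omega\Big(\frac{\sqrt{(m+1)N}}{\alpha\eps}\Big).
\]
In particular, if $m+1\ge\gamma n$, then $n=\Omega(\gamma N/\alpha^2\eps^2)$.
\end{thm}

\subsection{A Bound for Families of Distributions}

For distributions $\bU$ and $\{\bD_v\}$, with $v$ uniform on a finite set, define
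\[
K=\sup_{f:\cX\to[-1,1]}\ \E_v\big(\E_{\bD_v}f-\E_{\bU}f\big)^2.
\]
This is the quantity that governs the lower bounds in \cite{DJW13,ENU20,CU21}.

\begin{lem}\label{lem:family}
If $\Pi$ is as in Theorem \ref{thm:local} and $\eps\le1$, then
\[
\E_v\TV\big(\Pi_\gamma(\bD_v^n),\Pi_\gamma(\bU^n)\big)=O\Big(\sqrt{n(\eps^2K+\delta)/\gamma}\Big).
\]
\end{lem}
\begin{proof}
We first repeat the usual calculation for one $(\eps,\delta)$-private local randomizer $Q$. Take $\tilde Q$ from Lemma \ref{lem:pure}. Let $\pi$ be the law $\tilde Q(\bU)$, and for $y$ in its support let $f_y(x)=\Pr[\tilde Q(x)=y]/\pi(y)-1$. Privacy gives $|f_y|\le e^{2\eps}-1$. Since $h^2$ is at most the $\chi^2$ divergence,
\[
\E_v\,h\big(\tilde Q(\bD_v),\tilde Q(\bU)\big)^2\le\sum_y\pi(y)\,\E_v\big(\E_{\bD_v}f_y-\E_{\bU}f_y\big)^2\le(e^{2\eps}-1)^2K.
\]
Returning from $\tilde Q$ to $Q$ changes the Hellinger distance by at most $2\sqrt{2\delta}$. Hence $\E_v\,h(Q(\bD_v),Q(\bU))^2=O(\eps^2K+\delta)$.

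By Claim \ref{clm:randomizers}, both $\E_v\,\rho(\bD_v,\bU)^2$ and $\E_v\,\sigma_{\bU}(\bD_v,\bU)^2$ are therefore $O(n(\eps^2K+\delta))$. Apply Lemma \ref{lem:loss} with $\bD_0=\bD_v$ and $\bD_1=\bU$, and then Jensen's inequality.
\end{proof}

\subsection{The Four Tasks}

\begin{proof}[Proof of Theorem \ref{thm:tasks}]
Let $\bU$ be uniform on $\cX$ and let $\gamma_0=(m+1)/(100n)$. By Fact \ref{fact:markov}, $\Pi_{\gamma_0}$ loses at most $1/100$ in success probability. For each task we choose functions $\psi_v:\cX\to\{\pm1\}$ with $\E_{\bU}\psi_v=0$ and set $\bD_v(x)=(1+3\alpha\psi_v(x))\bU(x)$.

For parity learning, let $\psi_v(x)=x_{d+1}\prod_{j\in v}x_j$ for $v\subseteq[d]$ with $|v|\le t$. Under $\bD_v$, the parity on $v$ with positive sign has error $1/2-3\alpha/2$, and all others have error at least $1/2$. For selection, let $\psi_v(x)=2x_v-1$. Under $\bD_v$, coordinate $v$ has mean $1/2+3\alpha/2$, and all others have mean $1/2$. For hypothesis testing, use the same $d$ distributions, whose pairwise distances are $3\alpha/2$.

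In these three cases the $\psi_v$ are orthonormal under $\bU$, so Bessel's inequality gives $K\le9\alpha^2/N$. Each $\bD_v$ has a unique correct answer, and the $N$ answers are distinct. Under $\bU$ their average probability is at most $1/N\le1/2$. So the left side of Lemma \ref{lem:family}, at rate $\gamma_0$, is at least $0.98-0.5$.

For uniformity testing, let $v\in\{\pm1\}^{d/2}$, with $\psi_v(2j-1)=v_j$ and $\psi_v(2j)=-v_j$. Each $\bD_v$ is at distance $3\alpha/2$ from $\bU$. For $|f|\le1$,
\[
\E_v\big(\E_{\bD_v}f-\E_{\bU}f\big)^2=\frac{9\alpha^2}{d^2}\sum_{j=1}^{d/2}\big(f(2j-1)-f(2j)\big)^2\le\frac{18\alpha^2}{d}.
\]
Here the left side of Lemma \ref{lem:family} is at least $1/3-0.02$.

In every case $\eps^2K+\delta=O(\alpha^2\eps^2/N)$, so the lemma gives $100n^2/(m+1)=n/\gamma_0=\Omega(N/\alpha^2\eps^2)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ACGJ19} P.~Ananth, A.~R.~Choudhuri, A.~Goel, A.~Jain. Two round information-theoretic MPC with malicious security. EUROCRYPT 2019.
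\bibitem{ABT18} B.~Applebaum, Z.~Brakerski, R.~Tsabary. Perfect secure computation in two rounds. TCC 2018.
\bibitem{ABT19} B.~Applebaum, Z.~Brakerski, R.~Tsabary. Degree 2 is complete for the round-complexity of malicious MPC. EUROCRYPT 2019.
\bibitem{AFN26} H.~Asi, V.~Feldman, J.~Nelson, H.~L.~Nguyen, K.~Talwar, S.~Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
\bibitem{BC20} V.~Balcer, A.~Cheu. Separating local \& shuffled differential privacy via histograms. ITC 2020.
\bibitem{CKS20} C.~Canonne, G.~Kamath, T.~Steinke. The discrete Gaussian for differential privacy. NeurIPS 2020.
\bibitem{CSS12} T.-H.~H.~Chan, E.~Shi, D.~Song. Privacy-preserving stream aggregation with fault tolerance. Financial Cryptography 2012.
\bibitem{CU21} A.~Cheu, J.~Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
\bibitem{CY23} A.~Cheu, C.~Yan. Necessary conditions in multi-server differential privacy. ITCS 2023. arXiv:2208.08540.
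\bibitem{CB17} H.~Corrigan-Gibbs, D.~Boneh. Prio: Private, robust, and scalable computation of aggregate statistics. NSDI 2017.
\bibitem{DKN24} I.~Damg{\aa}rd, H.~Keller, B.~Nelson, C.~Orlandi, R.~Pagh. Differentially private selection from secure distributed computing. arXiv:2306.04564, 2023.
\bibitem{DJW13} J.~Duchi, M.~Jordan, M.~Wainwright. Local privacy and statistical minimax rates. FOCS 2013.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{ENU20} A.~Edmonds, A.~Nikolov, J.~Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
\bibitem{FKN94} U.~Feige, J.~Kilian, M.~Naor. A minimal model for secure computation. STOC 1994.
\bibitem{GIS18} S.~Garg, Y.~Ishai, A.~Srinivasan. Two-round MPC: Information-theoretic and black-box. TCC 2018.
\bibitem{GHK21} C.~Gentry, S.~Halevi, H.~Krawczyk, B.~Magri, J.~B.~Nielsen, T.~Rabin, S.~Yakoubov. YOSO: You only speak once. CRYPTO 2021.
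\bibitem{GIKM00} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, T.~Malkin. Protecting data privacy in private information retrieval schemes. JCSS, 2000.
\bibitem{HLP11} S.~Halevi, Y.~Lindell, B.~Pinkas. Secure computation on the web: Computing without simultaneous interaction. CRYPTO 2011.
\bibitem{IK97} Y.~Ishai, E.~Kushilevitz. Private simultaneous messages protocols with applications. ISTCS 1997.
\bibitem{IK00} Y.~Ishai, E.~Kushilevitz. Randomizing polynomials: A new representation with applications to round-efficient secure computation. FOCS 2000.
\bibitem{IK02} Y.~Ishai, E.~Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. ICALP 2002.
\bibitem{KLNRS08} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, A.~Smith. What can we learn privately? FOCS 2008.
\bibitem{Mau06} U.~Maurer. Secure multi-party computation made simple. Discrete Applied Mathematics, 2006.
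\bibitem{MT07} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{Ste20} T.~Steinke. Multi-central differential privacy. arXiv:2009.05401, 2020.
\bibitem{Tal22} K.~Talwar. Differential secrecy for distributed data and applications to robust differentially secure vector summation. FORC 2022.
\bibitem{VCCJ24} S.~Vithana, V.~R.~Cadambe, F.~P.~Calmon, H.~Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289, 2024.
\end{thebibliography}

\appendix
\section{A Matching Protocol for Robust Sums}\label{apdx:sums}

The early servers cannot know which users will have to be removed from a sum. They can, however, send a noisy share of each user's vector along with a noisy share of the total, and leave the subtraction to the last server. We combine this with the validity check of Prio \cite{CB17}.

\begin{thm}\label{thm:sums}
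Let $\eps\le1$ and $0<\delta\le1/2$. There is a non-interactive $k$-server protocol for summing vectors in $\{0,1\}^N$ that is $(\eps,\delta)$-private against $k-1$ servers and has the following accuracy. If $m$ users are faulty, then with probability at least $0.999$ every coordinate has error
\[
O\Big(m+\frac1\eps\sqrt{k(m+1)N\log(2N)\log(1/\delta)}\Big).
\]
For $N=1$ there is an $(\eps,0)$-private version with error $O(m+\sqrt{k(m+1)}/\eps)$.
\end{thm}
\begin{proof}
We work modulo a sufficiently large prime $q$. For each bit $x$ of their vector, a user draws a uniform $u\in\F_q$ and additively shares $(x,u,s,t)=(x,u,2ux,u^2)$ among the servers. Missing or malformed shares count as zero. Server 1 draws a uniform nonzero $r$ and sends it to the others. Each server then gives server $k$
\begin{enumerate}
\item its shares of $x+ru$ and $x+rs+r^2t$ for every user and bit, and
\item its share of $(x_1,\dots,x_n,\sum_ix_i)$, with independent integer noise added to every entry.
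\end{enumerate}
Server $k$ reconstructs these values and flags each user for whom $(x+ru)^2\ne x+rs+r^2t$ at some bit. It outputs the noisy total minus the noisy vectors of the flagged users, read as integers in $(-q/2,q/2)$.

\emph{Privacy.} Fix an honest user and an honest server, and reveal everything held by the other parties. The revealed shares of the honest user are uniform and independent of the values shared. Given them, the honest server's first list is determined by the values $x+ru$, which are uniform and independent of the data, and by their squares. Its second list is determined by $(x_1,\dots,x_n,\sum_ix_i)$ plus its own noise.

That vector has $\ell_2$ sensitivity $\sqrt{2N}$. Discrete Gaussian noise of scale $\varsigma=O(\sqrt{N\log(1/\delta)}/\eps)$ therefore gives $(\eps,\delta)$-privacy, and this noise is subgaussian with variance proxy $\varsigma^2$ \cite{CKS20}. For $N=1$ the $\ell_1$ sensitivity is $2$, so discrete Laplace noise of scale $2/\eps$ gives $(\eps,0)$-privacy.

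\emph{Accuracy.} Only faulty users are flagged. If a user's shares define some $x\notin\{0,1\}$, then $(x+uX)^2-(x+sX+tX^2)$ is a nonzero polynomial of degree at most two. That user escapes flagging with probability at most $2/(q-1)$. If no such user escapes, each output coordinate differs from the true sum by at most $m$ plus a signed sum of at most $k(m+1)$ independent noise terms. The noise is independent of the flags, and wraparound has negligible probability for large $q$. A subgaussian tail bound and a union bound over coordinates give the first claim. Chebyshev's inequality gives the second.
\end{proof}

Selection and parity learning reduce to estimating $N$ means to within $\alpha/2$. By Hoeffding's inequality, both can therefore be solved despite $m$ faults with
\[
n=O\Big(\frac{\log N}{\alpha^2}+\frac m\alpha+\frac{\sqrt{k(m+1)N\log N\log(1/\delta)}}{\alpha\eps}\Big).
\]
For constant $k$, the last term matches Theorem \ref{thm:tasks} up to logarithmic factors. For two-server counting, Theorem \ref{thm:sums} improves the error $O(\frac m\eps\log\frac1\delta)$ of \cite[Appendix A]{CY23} to $O(m+\sqrt m/\eps)$ for $m\ge1$, and it does so with $\delta=0$.

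If server $k$ could send its flags back, the others would release only a noisy total over the unflagged users, and the factor $\sqrt{m+1}$ would disappear. At a small constant fault rate, that one backward message lowers the sample complexity of selection from $\Omega(d)$ to $\widetilde O(\sqrt d)$.

\end{document}
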